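\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed,hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\setlist[enumerate]{label=(\roman*),noitemsep}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newmdtheoremenv{assumptionbox}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\xs}{x^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}

\title{On the Optimal Crossing-Time Tail of Weakly Contracting Dynamics
for Linear Programs with Random Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

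\begin{document}
\maketitle

\begin{abstract}
The error of weakly contracting dynamics for linear programming is often bounded by a function that decays first linearly and then exponentially. We ask how early the crossing between these two phases can occur when the feasible set is a fixed polytope and the cost is a standard Gaussian vector. The answer is set by the \emph{Gaussian width} $w$ of the polytope. Consider any weakly contracting system with a fixed initial state, a nonexpansive output, and a vector field that is $1$-Lipschitz in the cost. We show that its crossing time exceeds $t$ with probability at least $(1-o(1))\,w/t$ as $t\to\infty$, and so has infinite mean. The augmented primal-dual dynamics attains this bound, constant included, on every polytope and from every initial state, when the rate required of the exponential phase is below a threshold that depends only on the constraint matrix and the penalty parameter. We also prove a dimension-free lower bound at finite times, which is asymptotically sharp when $w$ is large compared with the circumradius.
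\end{abstract}

\section{Introduction}

\textit{Problem description and motivation:}
Centorrino, Davydov, Gokhale, Russo and Bullo~\cite{CDGRB} showed that globally weakly and locally strongly contracting systems converge \emph{linear-exponentially}: their error bound decreases linearly until a \emph{crossing time}, and exponentially afterwards. Their application is the augmented primal-dual dynamics for the linear program (LP)
\begin{equation}\label{eq:lp}
\min_{x\in P}\ c^\top x,\qquad P=\{x\in\R^n \mid Ax\le b\}.
\end{equation}
Their crossing time grows without bound as $c$ approaches a cost for which two vertices tie. This matters when one system must serve many costs over the same feasible set. One could hope to shorten the linear phase by a better analysis, by tuning the dynamics, or by designing another weakly contracting system. We determine how much these options can achieve for the tail of the crossing time under a random cost.

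\textit{Literature review:}
Linear-exponential estimates were developed in~\cite{CGDRB,CDGRB}; see~\cite{Bullo} for contraction theory. The dynamics we study comes from the proximal augmented Lagrangian of~\cite{DKJ}, and semi-global exponential stability of such flows is proved in~\cite{TQL,OPJ}. Two phases also appear in the primal-dual hybrid gradient method (PDHG). Lu and Yang~\cite{LY} traced a long first phase to near-degeneracy of the LP, and further bounds on identification times are given in~\cite{DILY,Saoud}. For random LPs, Ben-Hur et al.~\cite{BFFS} studied the distribution of the convergence rate of an interior-point flow, and Xiong~\cite{Xiong} proved high-probability upper bounds for restarted PDHG. These works analyze given methods. To our knowledge, neither a distributional lower bound for all weakly contracting systems nor the exact tail for the primal-dual dynamics was known.

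\textit{Contributions:}
Let $P$ be bounded, let $c$ be standard Gaussian, and let $w=\E\max_{x\in P}c^\top x$. A \emph{solver with gain $L$} is a weakly contracting system, in any norm and dimension, with a fixed initial state, a nonexpansive output, and a vector field that is $L$-Lipschitz in $c$. Its crossing time $\tau$ is the first time from which the error obeys a prescribed exponential envelope.

First, every solver satisfies $\liminf_{t\to\infty}t\Pr(\tau>t)\ge w/L$ (Theorem~\ref{thm:tail_lower}). Second, we bound the probability of success at every finite time in terms of $w$ and the circumradius $R$ (Theorem~\ref{thm:finite}). As $w/R\to\infty$, the best probability with which a solver of gain $1$ outputs the minimizer at time $\theta w$ tends to $\e^{-1/\theta}$ (Theorem~\ref{thm:sharp}). Third, the augmented primal-dual dynamics, which has gain $1$, satisfies
\[
\Pr(\tau>t)\sim w/t
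\]
for every sufficiently small envelope rate (Theorem~\ref{thm:exact}). The constant does not depend on the initial state, the penalty parameter, or the inequalities chosen to describe $P$. Both tail theorems hold for a general class of cost densities.

These results complement~\cite{CDGRB} in two ways. The dynamics studied there cannot be improved at the leading order of the tail by any solver of the same gain. The estimate given there can be improved: on the $n$-cube it is of order at least $n^{3/2}$, while the crossing time is of order $n$. Our upper bounds also do not need the Hurwitz hypothesis of~\cite{CDGRB}.

Several ideas in the proofs have precedents. A trade-off between sensitivity to the data and speed of convergence appears in~\cite{CJY}. Our Gaussian shifts are related to Vitale's treatment of the Wills functional~\cite{Vitale}. Lemma~\ref{lem:growth} is a Gaussian form of the sliding-paraboloid argument behind Jensen's lemma~\cite[Appendix]{CIL}, and it plays the role of the winner-gap estimates of~\cite{BV}. Repeated halving by means of an error bound is standard for LPs~\cite{AHLL,LY}.

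\section{Mathematical Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\dist$ for the Euclidean distance, and $\|\cdot\|$ for a general norm. We set $\relu(y)=\max\{y,0\}$ entrywise and $\log^+=\max\{\log,0\}$.

\paragraph{Polytopes and Costs}
Throughout, $A\in\R^{m\times n}$, and the set $P$ in~\eqref{eq:lp} is bounded and has at least two vertices. Let $\ell$ be the least distance between two vertices, and $R$ the radius of the smallest ball containing $P$. An oriented edge $e=(v,v')$ has length $|e|$, direction $d_e=(v'-v)/|e|$ and reverse $\bar e=(v',v)$. Let $\mcC_e=\mcC_{\bar e}\subseteq d_e^\perp$ be the set of costs whose set of minimizers is exactly this edge.

A cost is \emph{generic} if it has a unique minimizer $\xs=\xs(c)$. Almost every cost is generic. For such a cost, put
\[
\Delta(c)=\inf_{x\in P\setminus\{\xs\}}\frac{c^\top(x-\xs)}{|x-\xs|},
\qquad
\Theta(c)=\sup_{x\in P\setminus\{\xs\}}\frac{|x-\xs|^2}{c^\top(x-\xs)} .
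\]
The directions of the edges leaving $\xs$ generate the cone of feasible directions. By the triangle inequality,
\begin{equation}\label{eq:Delta}
\Delta(c)=\min\{c^\top d_e\mid e\text{ leaves }\xs\}>0,
\qquad\text{and hence}\qquad \Delta(c)\ge \ell/\Theta(c).
\end{equation}

A probability density $\varphi$ on $\R^n$ is \emph{admissible} if it is continuous and $\varphi(c)=O(|c|^{-n-2})$ as $|c|\to\infty$. Define
\[
W_\varphi=\frac12\sum_e |e|\int_{\mcC_e}\varphi(g)\,dg .
\]
The sum runs over oriented edges, and $dg$ is Lebesgue measure on $d_e^\perp$ (a unit mass if $n=1$).

\paragraph{Classical Tools}
We use four known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:width} For the standard Gaussian density, $W_\varphi=w$. Indeed, $\sqrt{2\pi}\,W_\varphi$ is the sum over unoriented edges of length times external angle. This is the first intrinsic volume of $P$~\cite{Schneider}, which equals $\sqrt{2\pi}\,w$ by Sudakov's formula; see~\cite{Vitale}. Comparing $P$ with a diameter also gives $R\le\operatorname{diam}P\le\sqrt{2\pi}\,w$.
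\item\label{F:conc} If $H$ is $R$-Lipschitz and $c$ is standard Gaussian, then $\E\,\e^{\theta(\E H-H(c))}\le\e^{\theta^2R^2/2}$ for all $\theta\in\R$~\cite[Theorem 5.5]{BLM}.
\item\label{F:hoff} For every matrix $M$ there is $K_M$ such that $\dist(y,\{y'\mid My'\le a\})\le K_M|\relu(My-a)|$ for all $y$ and all $a$ that make the set nonempty~\cite{Hoffman}.
\item\label{F:kirs} A $1$-Lipschitz map from a subset of Euclidean $\R^n$ into $\R^n$ has a $1$-Lipschitz extension to all of $\R^n$~\cite{Kirszbraun}.
\end{enumerate}

\subsection{Weakly Contracting Solvers}
Consider a system with state $z\in\R^N$, input $c\in\R^n$ and output $x\in\R^n$,
\begin{equation}\label{eq:solver}
\dot z=f(t,z,c),\qquad z(0)=z_0,\qquad x=h(z),
\end{equation}
where $f$ is continuous and locally Lipschitz in $z$. We call it a \emph{solver with gain $L>0$} if the following holds.

\begin{assumptionbox}
The initial state $z_0$ does not depend on $c$, and there is a norm $\|\cdot\|$ on $\R^N$ such that
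\begin{enumerate}[label=(A\arabic*)]
\item\label{A:weak} for all $t$ and $c$, the logarithmic norm of $D_zf(t,z,c)$ induced by $\|\cdot\|$ is nonpositive for almost every $z$;
\item\label{A:gain} $\|f(t,z,c)-f(t,z,c')\|\le L|c-c'|$ for all $t,z,c,c'$;
\item\label{A:out} $|h(z)-h(z')|\le\|z-z'\|$ for all $z,z'$.
\end{enumerate}
\end{assumptionbox}

The objects $N,f,h,z_0$ and the norm may depend on $(A,b)$ in any way. The gain fixes the unit of time, since running the system twice as fast doubles $L$. Conditions~\ref{A:weak} and~\ref{A:gain} are the first two hypotheses of the input-to-state analysis in~\cite[Section IV]{CDGRB}. The error estimate there gives $D^+\|z(t;c)-z(t;c')\|\le L|c-c'|$, so
\begin{equation}\label{eq:sens}
|x(t;c)-x(t;c')|\le\|z(t;c)-z(t;c')\|\le Lt\,|c-c'| .
\end{equation}

\begin{definition}[Crossing time]
Fix a level $r>0$ and a rate $\kappa>0$. The \emph{crossing time} of a generic cost is
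\[
\tau(c)=\min\bigl\{t_0\ge0 \bigm| |x(t;c)-\xs(c)|\le r\,\e^{-\kappa(t-t_0)}\text{ for all }t\ge t_0\bigr\},
\]
with $\tau(c)=\infty$ if there is no such $t_0$.
\end{definition}

Suppose the error is bounded by a linear-exponential function in the sense of~\cite{CDGRB}, with exponential rate at least $\kappa$ and value at most $r$ at its crossing time $t_{\rm c}$. Then $t_{\rm c}\ge\tau$. A lower bound on $\tau$ therefore limits every such estimate.

\section{Lower Bounds for Weakly Contracting Solvers}

We first treat the tail of $\tau$ for admissible densities, and then finite times for Gaussian costs.

\subsection{The Tail of the Crossing Time}
We parametrize a generic cost by a nearby tie. For $e=(v,v')$, let $\Omega_e$ be the set of generic $c$ with $\xs(c)=v$ and $\Delta(c)=c^\top d_e$.

\begin{lem}[Coordinates near a tie]\label{lem:coords}
For every oriented edge $e$:
\begin{enumerate}
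\item\label{co:1} each $c\in\Omega_e$ has the form $g+\sigma d_e$ with $g\in\mcC_e$ and $\sigma=\Delta(c)$;
\item\label{co:2} if $g\in\mcC_e$, then $g+\sigma d_e\in\Omega_e$ for all small $\sigma>0$.
\end{enumerate}
Moreover, if $c$ has density $\varphi$, then for every measurable set $S$ of costs and every $t>0$,
\begin{equation}\label{eq:coords}
t\Pr(S)=\sum_e\int_{\mcC_e}\int_0^\infty
\bigl(\ind_{S\cap\Omega_e}\,\varphi\bigr)\Bigl(g+\frac ut d_e\Bigr)\,du\,dg .
\end{equation}
\end{lem}
\begin{proof}
Let $d'$ range over the directions of the other edges leaving $v$. A vector $g\perp d_e$ lies in $\mcC_e$ exactly when $g^\top d'>0$ for all $d'$. For~\ref{co:1}, the vector $g=c-\Delta(c)d_e$ is orthogonal to $d_e$, and $g^\top d'\ge\Delta(c)(1-d_e^\top d')>0$. For~\ref{co:2}, we have $(g+\sigma d_e)^\top d'>\sigma=(g+\sigma d_e)^\top d_e$ when $\sigma>0$ is small.

By~\eqref{eq:Delta}, the sets $\Omega_e$ cover the generic costs, and any two of them meet within a hyperplane. Integrating over each one in the coordinates of~\ref{co:1}, with $\sigma=u/t$, gives~\eqref{eq:coords}.
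\end{proof}

\begin{thm}[Lower bound on the tail]\label{thm:tail_lower}
Let $c$ have an admissible density $\varphi$. For every solver with gain $L$ and all $r,\kappa>0$,
\[
\liminf_{t\to\infty}\ t\Pr(\tau>t)\ \ge\ W_\varphi/L .
\]
For a standard Gaussian cost the right-hand side is $w/L$, and $\E\tau=\infty$.
\end{thm}
\begin{proof}
Fix an edge $e$, a cost $g\in\mcC_e$ and a number $0<\alpha<|e|/L$. For $0<u<\alpha$, consider the pair
\[
c=g+\frac ut\,d_e,\qquad c'=g+\frac{\alpha-u}{t}\,d_{\bar e},\qquad |c-c'|=\frac\alpha t .
\]
For large $t$, uniformly in $u$, Lemma~\ref{lem:coords}\ref{co:2} gives $c\in\Omega_e$ and $c'\in\Omega_{\bar e}$. Their minimizers are thus the two ends of $e$. If both crossing times were at most $t$, then~\eqref{eq:sens} at time $t+\sqrt t$ would give
\[
|e|\le 2r\e^{-\kappa\sqrt t}+L(t+\sqrt t)\,\alpha/t,
\]
which fails for large $t$. So at least one member of each pair lies in $S=\{\tau>t\}$.

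By continuity of $\varphi$, the inner integrals in~\eqref{eq:coords} for $e$ and $\bar e$ add up to at least $\alpha\varphi(g)-o(1)$. As $\alpha<|e|/L$ is arbitrary, the lower limit of their sum is at least $|e|\varphi(g)/L$. Fatou's lemma gives the claim, and~\ref{F:width} gives the Gaussian case.
\end{proof}

\subsection{A Dimension-Free Bound at Finite Times}
Theorem~\ref{thm:tail_lower} treats one edge at a time, so it says nothing about typical costs. To handle all vertices together, we translate the set of solved costs piece by piece and use that the Gaussian measure has total mass one.

\begin{lem}[Sets on which the minimizer is Lipschitz]\label{lem:shift}
Let $T>0$, and let $S$ be a measurable set of generic costs on which $\xs(\cdot)$ is $T$-Lipschitz. For a standard Gaussian cost,
\begin{equation}\label{eq:Psi}
\Pr(S)\le\Psi(T):=\exp\Bigl(-\tfrac12\relu\bigl(\sqrt{2w/T}-R/T\bigr)^2\Bigr).
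\end{equation}
\end{lem}
\begin{proof}
The statement is invariant under translations of $P$, so assume $|x|\le R$ on $P$. Assume also $\Pr(S)>0$, and write $\Pr(S)=\e^{-u^2/2}$ with $u\ge0$. The function $H(c)=\max_{x\in P}(-c^\top x)$ is $R$-Lipschitz and has mean $w$.

For a vertex $v$, let $S_v=\{c\in S\mid \xs(c)=v\}$. For $T'>T$, the translates $S_v+v/T'$ are pairwise disjoint. Indeed, $c+v/T'=c'+v'/T'$ with $v\ne v'$ would give $|v-v'|=T'|c-c'|>T|c-c'|$. Adding the Gaussian measures of these translates,
\[
1\ge\sum_v\E\Bigl[\ind_{S_v}\exp\Bigl(-\frac{c^\top v}{T'}-\frac{|v|^2}{2T'^2}\Bigr)\Bigr]
\ge\E\Bigl[\ind_S\exp\Bigl(\frac{H}{T'}-\frac{R^2}{2T'^2}\Bigr)\Bigr].
\]
Apply Jensen's inequality conditionally on $S$, and let $T'\downarrow T$. This yields
\begin{equation}\label{eq:jensen}
\frac{u^2}2\ge\frac{\E[H\mid S]}T-\frac{R^2}{2T^2}.
\end{equation}
Similarly, \ref{F:conc} and Jensen's inequality give $\theta(w-\E[H\mid S])\le u^2/2+\theta^2R^2/2$ for all $\theta>0$. Hence $\E[H\mid S]\ge w-Ru$. Substituting in~\eqref{eq:jensen} gives $(u+R/T)^2\ge2w/T$, which implies~\eqref{eq:Psi}.
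\end{proof}

\begin{thm}[Lower bound at finite times]\label{thm:finite}
Let $c$ be standard Gaussian, and consider a solver with gain $L$.
\begin{enumerate}
\item\label{fi:1} For all $t>0$ and $0\le\varepsilon<\ell/2$,
\[
\Pr\bigl(|x(t;c)-\xs(c)|\le\varepsilon\bigr)\le\Psi\Bigl(\frac{Lt}{1-2\varepsilon/\ell}\Bigr).
\]
\item\label{fi:2} If $r\le\ell/4$ and $0<\delta\le1/100$, then $\Pr\bigl(\tau>w/(10L\delta)\bigr)>\delta$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $c,c'$ belong to the event in~\ref{fi:1} and have minimizers $v\ne v'$. By~\eqref{eq:sens},
\[
|v-v'|\le2\varepsilon+Lt|c-c'|\le(2\varepsilon/\ell)|v-v'|+Lt|c-c'| .
\]
So Lemma~\ref{lem:shift} applies with $T=Lt/(1-2\varepsilon/\ell)$.

For~\ref{fi:2}, take $t=w/(10L\delta)$ and $\varepsilon=\ell/4$, so that $T=w/(5\delta)\ge20w$. By~\ref{F:width}, $R/T\le\frac12\sqrt{2w/T}$. Hence $\Pr(\tau\le t)\le\e^{-w/(4T)}=\e^{-5\delta/4}<1-\delta$.
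\end{proof}

\section{Sharpness of the Finite-Time Bound}

The translates in the proof of Lemma~\ref{lem:shift} can fill all of $\R^n$. This happens when $S$ is a sublevel set of $\Theta$. The resulting estimate is also used in Section~\ref{sec:pd}.

\begin{lem}[Quadratic growth of a Gaussian cost]\label{lem:growth}
For a standard Gaussian cost and every $T>0$,
\[
\Pr(\Theta\le2T)\ge\exp\Bigl(-\frac wT-\frac{R^2}{2T^2}\Bigr).
\]
\end{lem}
\begin{proof}
Assume again $|x|\le R$ on $P$. A concave function attains its minimum over $P$ at a vertex. So $c$ is generic with $\xs(c)=v$ and $\Theta(c)\le2T$ exactly when
\begin{equation}\label{eq:growth}
c^\top(v'-v)\ge|v'-v|^2/(2T)\qquad\text{for all vertices }v' .
\end{equation}
With $y=c+v/T$, this says that $v$ minimizes $y^\top v'-|v'|^2/(2T)$ over the vertices $v'$. Let $Y_v$ be the set of such $y$. The sets $Y_v$ partition $\R^n$ up to null sets, and $\{\Theta\le2T\}$ is the disjoint union of the sets $Y_v-v/T$. Therefore, for $y$ standard Gaussian,
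\[
\Pr(\Theta\le2T)=\sum_v\E\Bigl[\ind_{Y_v}(y)\exp\Bigl(\frac{y^\top v}T-\frac{|v|^2}{2T^2}\Bigr)\Bigr]
\ge\E\exp\Bigl(\frac1T\min_v y^\top v-\frac{R^2}{2T^2}\Bigr).
\]
Since $\E\min_vy^\top v=-w$, the claim follows from Jensen's inequality.
\end{proof}

\begin{thm}[Optimal probability of success]\label{thm:sharp}
Let $c$ be standard Gaussian.
\begin{enumerate}
\item\label{sh:1} For every $P$ there is a solver with gain $1$ such that, for all $t>0$,
\[
\Pr\bigl(x(t';c)=\xs(c)\text{ for all }t'\ge t\bigr)\ge\exp\bigl(-w/t-R^2/(2t^2)\bigr).
\]
\item\label{sh:2} Fix $\theta>0$. Along any sequence of polytopes with $w/R\to\infty$, the supremum of $\Pr\bigl(x(\theta w;c)=\xs(c)\bigr)$ over solvers with gain $1$ tends to $\e^{-1/\theta}$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $c,c'\in\{\Theta\le2\}$ have minimizers $v,v'$. Adding their inequalities~\eqref{eq:growth} gives $(c-c')^\top(v'-v)\ge|v'-v|^2$. So $\xs(\cdot)$ is $1$-Lipschitz on $\{\Theta\le2\}$. Let $h$ be an extension given by~\ref{F:kirs}, and take $\dot z=c$ with $z_0=0$. Since $\Theta(tc)=\Theta(c)/t$, the output $h(tc)$ equals $\xs(c)$ for all $t\ge\Theta(c)/2$. Lemma~\ref{lem:growth} proves~\ref{sh:1}. Item~\ref{sh:2} follows from~\ref{sh:1} and Theorem~\ref{thm:finite}\ref{fi:1} with $\varepsilon=0$.
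\end{proof}

\begin{rem}
This solver hides the LP in its output map and serves only to prove sharpness. It also shows that the lower bounds need weak contraction. The system $\dot z=z+c$, $z_0=0$, with the same output satisfies~\ref{A:gain} and~\ref{A:out}. It is exact from time $\ln(1+\Theta/2)$ on, and this time has an exponential tail.
\end{rem}

\section{Tail Optimality of the Augmented Primal-Dual Dynamics}\label{sec:pd}

Fix $\gamma>0$. The dynamics of~\cite{DKJ} and~\cite[Section V]{CDGRB} has state $z=(x,\lambda)\in\R^{n+m}$ and reads
\begin{equation}\label{eq:pd}
\dot x=-c-A^\top p,\qquad \dot\lambda=\gamma(p-\lambda),\qquad
p:=\gamma^{-1}\relu(Ax+\gamma\lambda-b).
\end{equation}
It is weakly contracting in the Euclidean norm for every $c$~\cite[Section V]{CDGRB}. With output $x$ and any fixed $z_0$, it is therefore a solver with gain $1$. Setting $s:=\relu(b-Ax-\gamma\lambda)$, we have
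\begin{equation}\label{eq:slack}
\dot\lambda=Ax-b+s,\qquad p\ge0,\qquad s\ge0,\qquad p^\top s=0 .
\end{equation}
The equilibria are exactly the KKT pairs. They form the nonempty set $Z^\star=X^\star\times\Lambda^\star$, the product of the primal and dual solution sets.

For generic $c$, let $I$ be the set of constraints active at $\xs$. Then $\Lambda^\star=\{\mu\ge0\mid A^\top\mu=-c,\ \mu_{I^c}=0\}$. There are finitely many possible sets $I$, so~\ref{F:hoff} gives a constant $K_A$, depending only on $A$, with
\begin{equation}\label{eq:dual}
\dist(\mu,\Lambda^\star)\le K_A\bigl(|A^\top\mu+c|+|\mu_{I^c}|\bigr)\qquad\text{for all }\mu\ge0 .
\end{equation}
Let $\beta$ be the smallest positive entry of $b-Av$ over all vertices $v$.

We begin with a deterministic estimate. In it, the terms that measure the proximity of $c$ to a tie carry absolute constants, and the conditioning of $A$ enters only additively.

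\begin{lem}[Halving time]\label{lem:half}
There is $K>0$, depending only on $A$ and $\gamma$, with the following property. If $c$ is generic and $\dist(z(0),Z^\star)\le q$, then $\dist(z(t),Z^\star)\le q/2$ for all
\[
t\ge T(q):=\min\{16\Theta,\ 4q/\Delta\}+K(1+q/\beta).
\]
\end{lem}
\begin{proof}
Let $(\xs,\ls)$ be the equilibrium nearest to $z(0)$, let $s^\star=b-A\xs$, and let $T>0$. By Lemma~\ref{lem:diss} in the appendix, there is a time in $[T/2,T]$ at which
\begin{equation}\label{eq:good}
s^\top\ls+p^\top s^\star\le q^2/T,\qquad |\dot z|\le K_0\,q\sqrt{2/T}.
\end{equation}
All quantities below are evaluated at that time.

Consider the system $Ax'\le b$, $A_Ix'\ge b_I-s_I$ in the unknown $x'$. It is satisfied by $\xs$. By~\eqref{eq:slack}, the point $x$ violates it by a vector of norm at most $|\dot\lambda|$. After enlarging $K_A$ if needed, \ref{F:hoff} gives a solution $\hat x\in P$ with $|\hat x-x|\le K_A|\dot\lambda|$. Since $\ls$ is supported on $I$,
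\[
c^\top(\hat x-\xs)=(b-A\hat x)^\top\ls\le s^\top\ls\le q^2/T .
\]
By the definitions of $\Theta$ and $\Delta$,
\[
|x-\xs|\le\min\bigl\{q\sqrt{\Theta/T},\ q^2/(\Delta T)\bigr\}+K_A|\dot\lambda| .
\]

Next, $|A^\top p+c|=|\dot x|$, $|p_{I^c}|\le p^\top s^\star/\beta$ and $|\lambda-p|=|\dot\lambda|/\gamma$. So~\eqref{eq:dual} gives
\[
\dist(\lambda,\Lambda^\star)\le|\dot\lambda|/\gamma+K_A\bigl(|\dot x|+q^2/(\beta T)\bigr).
\]
Adding the last two estimates and using~\eqref{eq:good}, we find $K_1$, depending only on $A$ and $\gamma$, such that
\[
\dist(z,Z^\star)\le q\Bigl(\min\Bigl\{\sqrt{\frac\Theta T},\frac q{\Delta T}\Bigr\}+\frac{K_1}{\sqrt T}+\frac{K_1q}{\beta T}\Bigr).
\]
Take $K=\max\{64K_1^2,8K_1\}$ and $T=T(q)$. The three terms in parentheses are then at most $1/4$, $1/8$ and $1/8$. By weak contraction, the distance to $Z^\star$ does not increase afterwards.
\end{proof}

Set $\kappa_0=(\ln2)/K$. This threshold depends only on $A$ and $\gamma$.

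\begin{thm}[Upper bounds on the crossing time]\label{thm:upper}
Consider~\eqref{eq:pd} with $r>0$ and $0<\kappa\le\kappa_0$. Let $q=\dist(z_0,Z^\star)$ and $C=2K/\beta+2/(\kappa r)$.
\begin{enumerate}
\item\label{up:1} For every generic cost,
\[
\tau\le\min\bigl\{8q/\Delta,\ 16\Theta\,(2+\log_2^+(q/\ell))\bigr\}+Cq .
\]
\item\label{up:2} For a standard Gaussian cost and $0<\delta\le1/2$, with probability at least $1-\delta$,
\[
\tau\le\frac{64\,w}\delta\bigl(2+\log_2^+(q/\ell)\bigr)+Cq .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Sigma=\sum_{i\ge0}\min\{16\Theta,\,4\cdot2^{-i}q/\Delta\}$. Clearly $\Sigma\le8q/\Delta$. Splitting the sum at $i_0=\lceil\log_2^+(q/\ell)\rceil$ and using~\eqref{eq:Delta}, we also get
\[
\Sigma\le16\Theta i_0+8\ell/\Delta\le16\Theta\bigl(2+\log_2^+(q/\ell)\bigr).
\]
Put $t_1=\Sigma+2Kq/\beta$. Applying Lemma~\ref{lem:half} $j$ times shows that $\dist(z(t),Z^\star)\le2^{-j}q$ for $t\ge t_1+Kj$. Hence $|x(t)-\xs|\le2q\,\e^{-\kappa(t-t_1)}$ for $t\ge t_1$. It follows that $\tau\le t_1+\kappa^{-1}\ln^+(2q/r)\le\Sigma+Cq$, which is~\ref{up:1}.

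Lemma~\ref{lem:growth} with $T=2w/\delta$ and $R^2\le2\pi w^2$ gives $\Pr(\Theta>4w/\delta)\le\delta/2+\pi\delta^2/4\le\delta$. This proves~\ref{up:2}.
\end{proof}

\begin{rem}
Multiply $b$, $z_0$ and $r$ by a factor $M\to\infty$. Then $w$ grows like $M$, while $q/\ell$ and $Cq$ stay bounded for each cost. In this regime, item~\ref{up:2} matches Theorem~\ref{thm:finite}\ref{fi:2} up to an absolute constant and the logarithm.
\end{rem}

For the tail there is no loss at all. When the cost is close to a tie, the trajectory first settles at some point of the tied edge and then slides to one end. We do not know where that point is. However, the distances to the two ends add up to the length of the edge, and only this sum enters the tail.

\begin{thm}[Exact tail of the crossing time]\label{thm:exact}
Let $c$ have an admissible density $\varphi$. For every $\gamma>0$, every fixed $z_0$, every $r>0$ and every $0<\kappa\le\kappa_0$, the dynamics~\eqref{eq:pd} satisfies
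\[
\lim_{t\to\infty}\ t\Pr(\tau>t)=W_\varphi .
\]
In particular, $\Pr(\tau>t)\sim w/t$ for a standard Gaussian cost.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:tail_lower}, it suffices to bound the upper limit.

\emph{Step 1: costs near a tie.} Fix $e=(v,v')$ and $g\in\mcC_e$. By Lemma~\ref{lem:diss}, the trajectory with cost $g$ converges to an equilibrium $(v+ad_e,\mu)$, where $a=a_e(g)\in[0,|e|]$. This limit does not depend on the orientation of the edge, so
\begin{equation}\label{eq:sum}
a_e(g)+a_{\bar e}(g)=|e| .
\end{equation}
We claim that
\begin{equation}\label{eq:slide}
\limsup_{\sigma\downarrow0}\ \sigma\,\tau(g+\sigma d_e)\le a_e(g).
\end{equation}

Let $c=g+\sigma d_e$ with $\sigma>0$ small. By Lemma~\ref{lem:coords}\ref{co:2}, $\xs(c)=v$ and $\Delta(c)=\sigma$. Every point $(x,\mu)$ with $x$ on the edge is an equilibrium for the cost $g$. At such a point, the vector field for the cost $c$ equals $(-\sigma d_e,0)$. Therefore
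\[
\hat z(t)=\bigl(v+(a-\sigma t)d_e,\ \mu\bigr),\qquad0\le t\le a/\sigma,
\]
is an exact solution of~\eqref{eq:pd} with cost $c$.

Given $\eta>0$, choose $t_0$, independent of $\sigma$, with $|z(t_0;g)-\hat z(0)|\le\eta$. By~\eqref{eq:sens}, $|z(t_0;c)-\hat z(0)|\le\eta+\sigma t_0$. Weak contraction then gives
\[
|z(t_0+a/\sigma;c)-(v,\mu)|\le\eta+\sigma t_0 .
\]
The vector $\mu\ge0$ is supported on constraints active at $v$, and $|A^\top\mu+c|=\sigma$. By~\eqref{eq:dual}, it lies within $K_A\sigma$ of the dual solution set for $c$. Applying Theorem~\ref{thm:upper}\ref{up:1} from time $t_0+a/\sigma$, we obtain
\[
\tau(c)\le t_0+a/\sigma+(\eta+\sigma t_0+K_A\sigma)(8/\sigma+C).
\]
So the upper limit in~\eqref{eq:slide} is at most $a+8\eta$. Letting $\eta\downarrow0$ proves the claim.

\emph{Step 2: domination.} Taking $\mu=0$ in~\eqref{eq:dual} shows that $q\le|z_0|+|\xs|+K_A|c|$. By Theorem~\ref{thm:upper}\ref{up:1}, there is $C'$, independent of $c$, with
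\[
\tau(c)\le C'(1+|c|)/\min\{1,\Delta(c)\}.
\]
Since $\varphi$ is admissible, $\Pr(\tau>t,\ \Delta>1)=O(t^{-2})$. Apply~\eqref{eq:coords} to the remaining event $S=\{\tau>t,\ \Delta\le1\}$. Wherever the integrand is nonzero, we have $\Delta=u/t\le1$, and hence $u\le C'(2+|g|)$. The integrand is also at most a constant times $(1+|g|)^{-n-2}$. It is thus dominated, uniformly in $t$, by an integrable function of $(g,u)$.

\emph{Step 3: the limit.} By~\eqref{eq:slide}, if $u>a_e(g)$, then the integrand vanishes for all large $t$. For the other values of $u$, its upper limit is at most $\varphi(g)$. The reverse Fatou lemma and~\eqref{eq:sum} give
\[
\limsup_{t\to\infty}\ t\Pr(\tau>t)\le\sum_e\int_{\mcC_e}a_e(g)\varphi(g)\,dg=W_\varphi. \qedhere
\]
\end{proof}

\begin{rem}
The convergence theorem in~\cite[Section V]{CDGRB} assumes a Hurwitz Jacobian at the equilibrium. Suppose $c$ is generic and more than $n$ constraints are active at $\xs$, as at the apex of a square pyramid. Strict complementarity gives a multiplier that is positive on all of $I$, and $A_I^\top$ has a nontrivial kernel. The convex set $\Lambda^\star$ then has more than one point, so no equilibrium has a Hurwitz Jacobian. In particular, the conjecture in~\cite[Section V]{CDGRB} fails if uniqueness is required of $\xs$ alone. Theorems~\ref{thm:upper} and~\ref{thm:exact} cover these LPs.
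\end{rem}

\paragraph{Example: the Cube}
The numerical example of~\cite{CDGRB} is posed on $[-1,1]^3$. Take $P=[-1,1]^n$, described by the constraints $\pm x_i\le1$, with $z_0=0$ and a standard Gaussian cost. Here $w=n\sqrt{2/\pi}$, $R=\sqrt n$ and $\ell=2$. For $n=3$, Theorem~\ref{thm:exact} gives the tail constant $3\sqrt{2/\pi}\approx2.39$.

As $n\to\infty$, the dynamics attains the whole optimal limit law. It splits into $n$ independent copies of the case $n=1$. Fix $\gamma$, $r$ and a rate $\kappa$ below the threshold of one copy, and let $\tau_i$ be the crossing times of the copies. Then
\[
\max_i\tau_i\le\tau\le\max_i\tau_i+(\ln n)/(2\kappa),
\qquad \Pr(\tau_i>t)\sim\sqrt{2/\pi}\,/\,t .
\]
Hence $\Pr(\tau\le\theta w)\to\e^{-1/\theta}$ for every $\theta>0$. No sequence of solvers with gain $1$ has a larger limit. This follows from Theorem~\ref{thm:finite}\ref{fi:1} at time $t+\sqrt t$, with $t=\theta w$ and $\varepsilon=r\e^{-\kappa\sqrt t}$.

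For comparison, the crossing time in~\cite[Section III-B]{CDGRB}, with the Euclidean norm as global norm, is at least $(q/r_0-1)/c_{\exp}$. Here $r_0$ is the radius of a ball around the equilibrium on which the dynamics contracts at rate $c_{\exp}$ in some norm, and $q\ge\sqrt n$. The Jacobian at the equilibrium has a decoupled $2\times2$ block of determinant $1$, so $c_{\exp}\le1$. Lowering the active multiplier of coordinate $i$ by more than $|c_i|$ makes $\dot x_i$ locally constant, so $r_0\le\min_i|c_i|$. That estimate is therefore at least $\sqrt n/\min_i|c_i|-1$, which is of order $n^{3/2}$ in probability, whereas $\tau$ is of order $n$.

\section{Conclusion}
For a fixed polytope and a Gaussian cost, the Gaussian width limits how early a weakly contracting solver of given gain can reach its exponential phase. The augmented primal-dual dynamics meets this limit in the tail on every polytope, and in distribution on large cubes, for sufficiently small envelope rates. The tail asymptotics are not claimed to be uniform in the polytope, and at fixed confidence our upper bound loses a logarithm and an additive term. We have not determined whether that logarithm is necessary. Unbounded feasible sets and random constraint matrices are not covered.

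\appendix
\section{Dissipation and speed of the primal-dual dynamics}

\begin{lem}[Dissipation and speed]\label{lem:diss}
Let $c$ be any cost and $z^\star=(\xs,\ls)$ any equilibrium of~\eqref{eq:pd}. Let $s^\star=b-A\xs$, and suppose $|z(0)-z^\star|\le q$. Then:
\begin{enumerate}
\item\label{di:1} $\int_0^\infty\bigl(s^\top\ls+p^\top s^\star+|\dot\lambda|^2/\gamma\bigr)\,dt\le q^2/2$, and all three terms are nonnegative;
\item\label{di:2} $|\dot z(t)|\le K_0\,q/\sqrt t$ for $t>0$, where $K_0$ depends only on $A$ and $\gamma$;
\item\label{di:3} $z(t)$ converges to an equilibrium.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\dot x=-A^\top(p-\ls)$, and~\eqref{eq:slack} gives $A(x-\xs)=\dot\lambda-s+s^\star$. Using $p^\top s=0$ and $(\ls)^\top s^\star=0$,
\[
\frac d{dt}\frac{|z-z^\star|^2}2
=-(\dot\lambda-s+s^\star)^\top(p-\ls)+\dot\lambda^\top(\lambda-\ls)
=-\frac{|\dot\lambda|^2}\gamma-s^\top\ls-p^\top s^\star .
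\]
Integration gives~\ref{di:1}.

The augmented Lagrangian $\mathcal L(z)=c^\top x+\frac\gamma2|p|^2-\frac\gamma2|\lambda|^2$ satisfies $\nabla\mathcal L=(-\dot x,\dot\lambda)$. This gradient vanishes at $z^\star$, and it is Lipschitz with a constant $K'$ that depends only on $A$ and $\gamma$. So $|\mathcal L(z(t))-\mathcal L(z^\star)|\le K'q^2/2$ for all $t$. Also, $\frac d{dt}\mathcal L=2|\dot\lambda|^2-|\dot z|^2$. Weak contraction, applied to a trajectory and its time shifts, shows that $|\dot z|$ is nonincreasing. Hence
\[
t|\dot z(t)|^2\le\int_0^t|\dot z|^2
=\mathcal L(z(0))-\mathcal L(z(t))+2\int_0^t|\dot\lambda|^2\le(K'+\gamma)q^2,
\]
which proves~\ref{di:2}.

The trajectory is bounded, and by~\ref{di:2} each of its limit points is an equilibrium. The distance to such a point is nonincreasing, which gives~\ref{di:3}.
\end{proof}

\end{document}
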